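# A short proof of the log-mean linear characterization of expanded bi-directed graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roverato (2013) showed that the connected set Markov property for a $B$-expanded graph is equivalent to the vanishing of the log-mean linear interactions of its primary disconnected sets. We give a short, self-contained proof of this theorem for arbitrary numbers of levels and an arbitrary set $B$ of expanded variables. An observation is regarded as a random set of levels, and the result follows from two triangular systems of equations. The binary case, the unexpanded case and dichotomization invariance are not used, and there is no reduction to tables without structural zeros. The argument also gives a version of the theorem with no positivity assumption.

## 1 Introduction

Bi-directed graphs describe marginal independence: groups of variables with no edges between them are required to be independent (Cox and Wermuth, 1993; Richardson, 2003). For categorical data these requirements can be written as factorizations of Möbius parameters (Drton and Richardson, 2008; Drton, 2009), as zero multivariate logistic interactions (Lupparelli et al., 2009) or, for binary variables, as zero *log-mean linear* (LML) interactions (Roverato et al., 2013).

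Roverato (2013, 2015) defined LML interactions for variables with any number of levels. His main theorem states that the same interactions describe the models obtained when some variables are replaced by the indicators of their levels. The following example is adapted from his motivating application.

**Example 1.1** (*A genotype and two traits*). Let $Y_1$ be a genotype with heterozygous level $0_1$ and homozygous levels $a$ and $b$, and let $Y_2$ and $Y_3$ be binary traits. A trait may be associated with the event $\{Y_1=a\}$ and yet be independent of $\{Y_1=b\}$. A graph can display this if vertex $1$ is replaced by two vertices, $a$ and $b$. However, the two events exclude each other, so the table of the new variables has structural zeros and some of its LML interactions are undefined.

The proof in Roverato (2013), whose numbering we use when citing it, deals with these zeros in three stages.

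1. The Markov property is reduced to a family of subvectors with positive tables (Lemmas 4.3 and 4.4).
2. Each subvector is treated by the theorem for unexpanded graphs (Theorem 3.1 and Corollary 3.2), which rests on the binary Theorem 1 of Roverato et al. (2013).
3. The parameters of the subvectors are identified with those of the original table (Lemma 4.5 and Theorem 4.6).

With the binary theorem included, this route contains four separate inductions.

Here we show that all three stages can be omitted. Independence is equivalent to the factorization of Möbius parameters whether or not the table has zeros. In an expanded graph, the factorizations affected by structural zeros read $0=0$, and the logarithms of the others form a triangular system in the LML interactions of the original table.

Section 2 fixes the notation. Section 3 states the theorem and the two lemmas behind it, and Section 4 gives two by-products. Section 5 discusses the origin of the ingredients. Appendix A contains the proofs, which use no outside results.

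## 2 Expanded bi-directed graph models and their parameters

The definitions below are those of Roverato (2013), written in terms of sets of levels.

### 2.1 Bi-directed graph models

A set $L$ of vertices of a bi-directed graph is *disconnected* if the subgraph that it induces has $r\geq 2$ connected components $C_1,\ldots,C_r$. A random vector indexed by the vertices has the *connected set Markov property* if, for every such $L$, its subvectors indexed by $C_1,\ldots,C_r$ are mutually independent.

### 2.2 The Möbius and LML parameters

Let $Y_V=(Y_v)_{v\in V}$, with $V$ finite. Each $Y_v$ has a baseline level $0_v$ and a finite nonempty set $J_v$ of other levels, and the sets $J_v$ are taken to be disjoint. For $U\subseteq V$ put
$$
J_U=\bigcup_{v\in U}J_v,\qquad \mathcal J_U=\prod_{v\in U}J_v .
$$
A set $K\subseteq J_V$ is *primary* if it does not contain two levels of one variable. We identify $j_U\in\mathcal J_U$ with the set of its coordinates, so that the primary sets are exactly the sets $j_U$, including $j_\emptyset=\emptyset$.

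Let
$$
T=\{Y_v: v\in V,\ Y_v\neq 0_v\}
$$
be the random set of non-baseline levels taken by $Y_V$, and put
$$
\mu^K=\mathrm{pr}(K\subseteq T)\qquad\text{for every }K\subseteq J_V .
$$
If $K=j_U$ is primary, then $\mu^K=\mathrm{pr}(Y_U=j_U)$ is the usual *Möbius parameter*. If $K$ is not primary, then $\mu^K=0$.

Except in Section 4.2, we assume that $\mu^K>0$ for all primary $K$. This holds, in particular, for the strictly positive tables considered by Roverato (2013). The *LML interaction* of a primary set $K$ is
$$
\gamma^K=\sum_{E\subseteq K}(-1)^{|K\setminus E|}\log\mu^E. \tag{1}
$$
Thus $\gamma^\emptyset=0$ and
$$
\log\mu^K=\sum_{H\subseteq K}\gamma^H. \tag{2}
$$
Indeed, when (1) is substituted in the right-hand side of (2), the coefficient of $\log\mu^E$ is $1$ if $E=K$ and $(1-1)^{|K\setminus E|}=0$ otherwise.

### 2.3 $B$-expanded graphs

Fix $B\subseteq V$ and let $P=V\setminus B$. For a level $\ell\in J_v$, let $X_\ell$ be the indicator of $\{Y_v=\ell\}$. The *$B$-expansion* of $Y_V$ is the vector $Y^B=(Y_P,X_{J_B})$. A *$B$-expanded graph* is a bi-directed graph on $P\cup J_B$ in which $J_v$ is complete for each $v\in B$.

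The *primary vertex sets* are those of the form $Q\cup j_D$, with $Q\subseteq P$, $D\subseteq B$ and $j_D\in\mathcal J_D$.

## 3 The connected set Markov property for $B$-expanded graphs

The result to be proved is the following.

**Theorem 3.1** (Theorem 4.2 in Roverato, 2013). *Let $\mathcal G^B$ be a $B$-expanded graph. Then $Y^B$ has the connected set Markov property for $\mathcal G^B$ if and only if*
$$
\gamma^{j_Q\cup j_D}=0
$$
*for every primary vertex set $Q\cup j_D$ that is disconnected in $\mathcal G^B$ and every $j_Q\in\mathcal J_Q$.*

*Proof.* Given in Appendix A. ∎

**Example 3.1** (*A genotype and two traits, cont.*). Let $J_2=\{s\}$, $J_3=\{t\}$ and $B=\{1\}$. Consider the graph with edges $b\leftrightarrow a$ and $a\leftrightarrow 2$, in which $3$ is isolated. Its Markov property amounts to $X_b\perp\!\!\!\perp Y_2$ and $(Y_1,Y_2)\perp\!\!\!\perp Y_3$. With braces omitted, the theorem expresses this as
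$$
\gamma^{bs}=\gamma^{at}=\gamma^{bt}=\gamma^{st}=\gamma^{ast}=\gamma^{bst}=0 .
$$

The proof uses the following familiar fact about triangular systems.

**Lemma 3.2.** *A real function $f$ on a finite partially ordered set is identically zero if and only if $\sum_{H\leq K}f(H)=0$ for every $K$.*

*Proof.* If $f$ is not identically zero, choose $K$ minimal with $f(K)\neq0$. The sum for this $K$ equals $f(K)$. The other implication is obvious. ∎

Applying it twice, once to supersets and once to subsets, gives a criterion for independence in which neither the graph nor $B$ appears.

**Lemma 3.3.** *Let $S_1,\ldots,S_r$ be disjoint subsets of $J_V$, with union $S$, such that no $J_v$ meets two of them. Call a subset of $S$ mixed if it meets at least two of the $S_i$. The following are equivalent:*

*(i) $T\cap S_1,\ldots,T\cap S_r$ are mutually independent;*

*(ii) $\mu^K=\prod_{i=1}^r\mu^{K\cap S_i}$ for every $K\subseteq S$;*

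*(iii) $\gamma^H=0$ for every mixed primary set $H$.*

*Proof.* Given in Appendix A. ∎

**Example 3.2** (*A genotype and two traits, cont.*). The independence $(Y_1,Y_2)\perp\!\!\!\perp Y_3$ corresponds to $S_1=\{a,b,s\}$ and $S_2=\{t\}$. For $K=\{a,b,t\}$, the equation in (ii) is $0=0$. For $K=\{a,s,t\}$, it is equivalent by (2) to $\gamma^{at}+\gamma^{st}+\gamma^{ast}=0$. The equations for $\{a,t\}$ and $\{s,t\}$ remove the first two terms and leave $\gamma^{ast}=0$.

## 4 Applications

Neither result in this section is needed for Theorem 3.1.

### 4.1 Subvectors without structural zeros

The reduction with which the original proof begins now follows from the theorem.

**Corollary 4.1** (Lemma 4.4 in Roverato, 2013). *The vector $Y^B$ has the connected set Markov property for a $B$-expanded graph if and only if each subvector $(Y_P,X_{j_B})$, $j_B\in\mathcal J_B$, has it for the corresponding induced subgraph.*

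*Proof.* Given in Appendix A. ∎

This derivation avoids a step of the original argument that needs further justification. There, a level $\ell\in J_v$ is removed from a component $C_1$, and the independence of $C_1$ from the other components is inferred from that of $C_1\setminus\{\ell\}$ and that of $\{\ell\}$. The lemma invoked covers $C_1\subseteq J_v$. For a general component these two premises do not suffice.

**Example 4.1** (*A genotype and two traits, cont.*). Give the cell $(y_1,y_2,y_3)$ probability $\{2+h(y_1)e(y_2)e(y_3)\}/24$. Here $h(a)=0$, $h(b)=1$ and $h(0_1)=-1$, while $e$ is $-1$ at a baseline level and $1$ otherwise. Then $(X_a,Y_2)\perp\!\!\!\perp Y_3$ and $X_b\perp\!\!\!\perp Y_3$. However, $(X_a,X_b,Y_2)$ is not independent of $Y_3$, because $\mathrm{pr}(Y_3=t\mid Y_1=b,Y_2=s)=3/4$ whereas $\mathrm{pr}(Y_3=t)=1/2$.

### 4.2 Tables with arbitrary zeros

Now let the distribution of $Y_V$ be arbitrary, and call $K\subseteq J_V$ *null* if $\mu^K=0$. Subsets of a non-null set are non-null. Hence (1) defines $\gamma^K$, and (2) holds, for every non-null $K$.

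Let $\phi:J_V\to P\cup J_B$ send each level to the vertex that records it: for $\ell\in J_v$,
$$
\phi(\ell)=\begin{cases}v&\text{if }v\in P,\\ \ell&\text{if }v\in B.\end{cases}
$$

**Theorem 4.2.** *Let $\mathcal G$ be any bi-directed graph on $P\cup J_B$. Then $Y^B$ has the connected set Markov property for $\mathcal G$ if and only if both of the following hold:*

*(a) $\phi(K)$ is connected for every inclusion-minimal null set $K$;*

*(b) $\gamma^K=0$ for every non-null $K$ such that $\phi(K)$ is disconnected.*

*Proof.* Given in Appendix A. ∎

For a positive table, the minimal null sets are the pairs of levels of one variable. Condition (a) then says exactly that $\mathcal G$ is a $B$-expanded graph.

## 5 Discussion

Theorem 3.1 is due to Roverato, and his is the only earlier proof known to us. Our comparison refers to the arXiv version dated September 2013. We have not examined the text of the journal version (Roverato, 2015) or of the monograph (Roverato, 2017).

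The ingredients of the present proof are classical. For positive binary tables, Lemma 3.3 corresponds to Theorem 1 and Corollary 1 of Roverato et al. (2013). Its equivalence (i)⇔(ii) is the moment criterion for the independence of binary vectors; see Drton and Richardson (2008) and Zwiernik and Smith (2012, Section 2.4). Related factorizations for variables with more levels are given by Drton (2009), Boege et al. (2021) and Ponce Carrión and Sullivant (2024).

Möbius inversion of a logarithm is the device in Grimmett's (1973) proof of the Hammersley–Clifford theorem. It also underlies the cluster expansion of Kotecký and Preiss (1986), where the terms of disconnected sets vanish. Requiring positivity only on a family closed under taking subsets is familiar from Markov point processes (Ripley and Kelly, 1977).

Our contribution is to apply these tools to blocks of *levels* of the original table. A block may contain some, all or none of the levels of a variable, so expanded and unexpanded variables are handled together. No parameter of a second table is introduced, and the structural zeros are dealt with by a single observation.

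## Appendix A. Proofs

### Proof of Lemma 3.3

(i)⇔(ii). For $H\subseteq S$ put
$$
\delta(H)=\mathrm{pr}(T\cap S=H)-\prod_{i=1}^r\mathrm{pr}(T\cap S_i=H\cap S_i),
$$
so that (i) means $\delta\equiv0$. As $H$ runs over the sets between $K$ and $S$, its parts $H\cap S_i$ run separately over the sets between $K\cap S_i$ and $S_i$. Therefore
$$
\mu^K-\prod_{i=1}^r\mu^{K\cap S_i}=\sum_{H:\,K\subseteq H\subseteq S}\delta(H). \tag{3}
$$
The equivalence follows from Lemma 3.2, applied to the subsets of $S$ ordered by reverse inclusion.

(ii)⇔(iii). A non-primary $K\subseteq S$ contains two levels of one variable. These lie in the same $S_i$, so both sides of the equation in (ii) are zero. Thus only primary sets $K$ matter.

For such a set, apply (2) to $K$ and to each $K\cap S_i$. Since $\gamma^\emptyset=0$, and a nonempty subset of $K$ that is not mixed lies in exactly one $S_i$,
$$
\log\mu^K-\sum_{i=1}^r\log\mu^{K\cap S_i}=\sum_{H\subseteq K,\ H\text{ mixed}}\gamma^H. \tag{4}
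$$
The equivalence follows from Lemma 3.2, applied to the primary subsets of $S$ ordered by inclusion, with $f(H)=\gamma^H$ for mixed $H$ and $f(H)=0$ otherwise. ∎

### Proof of Theorem 3.1

For $\ell\in J_v$, put $\phi(\ell)=v$ if $v\in P$ and $\phi(\ell)=\ell$ if $v\in B$. Since $\phi(j_Q\cup j_D)=Q\cup j_D$, the condition in the theorem reads
$$
\gamma^H=0\quad\text{for every primary }H\subseteq J_V\text{ with }\phi(H)\text{ disconnected.} \tag{5}
$$

Let $L$ be any disconnected vertex set, with components $C_1,\ldots,C_r$, and put $S_i=\phi^{-1}(C_i)$. The subvector $Y^B_{C_i}$ and the set $T\cap S_i$ determine each other, because this is true of $Y_v$ and $T\cap J_v$, and of $X_\ell$ and $T\cap\{\ell\}$. Two levels of one variable have equal or adjacent images under $\phi$, so no $J_v$ meets two of the $S_i$. By Lemma 3.3, the subvectors $Y^B_{C_i}$ are mutually independent if and only if $\gamma^H=0$ for every primary $H$ such that
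$$
\phi(H)\text{ is contained in }L\text{ and meets at least two components of }L. \tag{6}
$$

If (6) holds for some $L$, then $\phi(H)$ is disconnected. Conversely, if $\phi(H)$ is disconnected, then (6) holds with $L=\phi(H)$. Hence requiring the independence for every disconnected $L$ is equivalent to (5). ∎

### Proof of Corollary 4.1

The Markov property passes to subvectors and induced subgraphs by definition. Conversely, suppose that every $(Y_P,X_{j_B})$ has the property, and let $H$ be primary with $L=\phi(H)$ disconnected. Then $L\subseteq P\cup j_B$ for some $j_B$, so the subvectors indexed by the components of $L$ are mutually independent. Since (6) holds, $\gamma^H=0$. This proves (5), and Theorem 3.1 applies. ∎

### Proof of Theorem 4.2

Fix a disconnected set $L$ and define the $S_i$ as in the proof of Theorem 3.1. The proof of (i)⇔(ii) in Lemma 3.3 uses only the disjointness of the $S_i$, so it remains to examine (ii).

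By (4) and Lemma 3.2, the equation in (ii) holds for all non-null $K\subseteq S$ if and only if $\gamma^H=0$ for all mixed non-null $H$.

It holds for all null $K\subseteq S$ if and only if no minimal null set is mixed. Indeed, if $K$ is a mixed minimal null set, then every $K\cap S_i$ is a proper subset of $K$, so the product is positive while $\mu^K=0$. If there is no such set, then every null $K\subseteq S$ contains a minimal null set lying in a single $S_i$, and both sides are zero.

Finally, as shown after (6), a set $H$ is mixed for some $L$ exactly when $\phi(H)$ is disconnected. Letting $L$ vary gives (a) and (b). ∎
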